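# BOUNDED DATA UNCERTAINTIES IN CASCADE: MIN-MAX ESTIMATION AND TIME-VARYING ABSOLUTE STABILITY ARE NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max estimation with one matrix, known up to a spectral-norm bound, reduces to a secular equation. We study the same criterion when a square matrix acts $L$ times, with a new real perturbation each time. For every fixed $0<\beta<1$, this problem is NP-hard to approximate within a factor $2^{L^\beta}$, whether the perturbations are unstructured or confined to a single entry. For unstructured perturbations and fixed $\epsilon>0$, a regularized least-squares estimate attains a factor $C_\epsilon(1+\epsilon)^L$ in polynomial time. Our construction also shows that stability under real time-varying perturbations is strongly coNP-hard, in discrete and in continuous time. This covers the unstructured real time-varying stability radius and the absolute stability problem with one scalar time-varying nonlinearity.

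**Key words.** Min-max estimation, multiplicative uncertainty, regularized least-squares, stability radius, absolute stability, NP-hardness.

**AMS subject classifications.** 15A60, 65F20, 68Q17, 93D09

## 1. Introduction

A worst-case criterion is useful only if the worst case can be computed. Chandrasekaran, Golub, Gu, and Sayed [4], and independently El Ghaoui and Lebret [6], showed that it can be for a least-squares problem whose matrix is subject to any perturbation with $\|\delta A\|_2\le\eta$. The solution in [4] costs one singular value decomposition and the root of a secular equation. That paper ends by naming, among other directions, multiplicative uncertainties and perturbations of submatrices.

Products of uncertain matrices arise as soon as the model is dynamic. Suppose that the initial state of

$$x_k=(A+\delta A_k)x_{k-1},\qquad \|\delta A_k\|_2\le\eta, \tag{1.1}$$

is to be estimated from a measurement of $x_L$. As in [4], there is one nominal matrix, one bound, and no structure. The new feature is that the perturbation may change from step to step.

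As $L$ grows, the question turns into that of the stability of (1.1), or of its continuous-time analogue. Three of its four basic versions are well understood. For complex perturbations, constant or time-varying, the critical $\eta$ is the complex stability radius [9], which can be found by bisection [3]. For real constant perturbations there is the formula of Qiu et al. [13]. For real time-varying perturbations, the known methods rest on optimal control [16].

If only one entry of $A$ is uncertain, the fourth version is the time-varying form of the absolute stability problem of Lur'e and Postnikov [10]. The circle criterion gives a sufficient condition. The variational approach of Pyatnitskii gives exact conditions, which have been made effective in low dimensions; see [11].

The hardness results known to us use richer uncertainty sets. They involve many independent parameters [2, 6, 14], a polytope of matrices [8], or a pair of matrices with no restriction on the rank of their difference [15]. We know of none for a single unstructured ball or a single uncertain entry. The difficulty is that such a model offers no evident place for the variables of a combinatorial problem: there is one uncertain block, and it plays the same role at every instant.

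We show that both models are nevertheless hard. The variables are stored in the waveform of a bank of oscillators, and a fact about five complex numbers forces them to be discrete. For real perturbations and rational data we prove the following.

1. The min-max problem is NP-hard to approximate within $2^{L^\beta}$, for every fixed $0<\beta<1$ (Sec. 3.4).
2. Stability is strongly coNP-hard, even when every matrix in the uncertainty set is stable (Sec. 4).
3. For unstructured perturbations, a factor $C_\epsilon(1+\epsilon)^L$ is attainable in polynomial time for every fixed $\epsilon>0$ (Sec. 5). In that model the first result therefore cannot be extended to $\beta=1$ for large $L$, unless P = NP.

We borrow three ideas. Clique problems were embedded in circulant graphs by Codenotti, Gerace, and Vigna [5]. Averaging over a fast rotation is the classical treatment of parametric resonance. Finally, the Euclidean norm is known to be extremal for matrix families closed under transposition; see [12]. We prove the forms of these facts that we need.

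## 2. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $e_1,e_2,\dots$ are the coordinate vectors. An *uncertainty model* assigns to each $n\ge2$ and $\eta>0$ a compact set $\mathcal D\subset\mathbf R^{n\times n}$ such that

$$\{t\,e_1e_2^T:\ |t|\le\eta\}\ \subseteq\ \mathcal D\ \subseteq\ \{\delta A:\ \|\delta A\|\le\eta\}. \tag{2.1}$$

We call the two extremes the *single-entry* and the *unstructured* model. Between them lie the Frobenius ball and the norm-bounded perturbations of any columns, or any submatrix, containing the entry $(1,2)$.

PROBLEM 1. *Given $A\in\mathbf R^{n\times n}$, $b\in\mathbf R^n$, $\eta>0$, and an integer $L\ge1$, minimize over $x$ the worst-case residual*

$$\rho(x)=\max_{\delta A_1,\dots,\delta A_L\in\mathcal D}\|(A+\delta A_L)\cdots(A+\delta A_1)x-b\|. \tag{2.2}$$

PROBLEM 2. *Given $A$ and $\eta$, decide whether all solutions of $x_k=(A+\delta A_k)x_{k-1}$ with $\delta A_k\in\mathcal D$ tend to zero. In continuous time, decide the same for $\dot x=(A+\delta A(t))x$ with measurable $\delta A(t)\in\mathcal D$.*

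The data are rational and written in binary, and $L$ is written in unary.

### 2.1. A Geometric Interpretation

Regard the state of an oscillator as a complex number $u$. Let a perturbation read $\operatorname{Re}u-\operatorname{Im}u$, multiply it by a gain in $[-1,1]$, and push the state in the direction $1+i$. The largest rate at which it can increase $|u|^2/2$ is

$$|\operatorname{Re}(u^2)|=|u|^2-2\operatorname{dist}(u,X)^2,\qquad X=\mathbf R\cup i\mathbf R. \tag{2.3}$$

The perturbation is thus fully effective only while $u$ lies on one of the two axes.

A single rotating vector cannot stay on the axes. A sum of rotating vectors can nearly do so, by moving quickly from one axis to the other. The designer of $A$ decides which frequencies are available and how strongly each is damped. The worst perturbation must then find the least damped combination that stays close to $X$. We show that this is a combinatorial search.

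## 3. Reducing the Clique Problem to the Min-Max Problem

Fix a graph $\Gamma$ on $p$ vertices and an integer $2\le\ell\le p$. We speak of a *yes-instance* if $\Gamma$ has a clique of size $\ell$, and of a *no-instance* otherwise.

A quantity is *polynomially bounded* if it is at most a fixed polynomial in $p$. It is *polynomially small* if it is positive and its reciprocal is polynomially bounded. The letter $C$ denotes absolute constants. All real numbers constructed below can be approximated to polynomially small error in polynomial time.

### 3.1. A Circulant Quadratic Form

Let $\varphi=(1+\sqrt5)/2$ and

$$\Sigma=\{1,\ 2\cos(2\pi/5),\ 2\cos(4\pi/5)\}=\{1,\ \varphi-1,\ -\varphi\}.$$

LEMMA 3.1. *One can construct an integer $q$ coprime to $10$, a real symmetric circulant matrix $J$ of order $q$, and a real number $\kappa$, all of polynomially bounded magnitude, such that*

$$\max_{s\in\Sigma^q}\ (s^TJs+\kappa)$$

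*equals $1$ for a yes-instance and is at most $-1$ for a no-instance.*

*Proof.* Put $R=3p^3+1$ and $a_i=i+Ri^2+R^2i^3$ for $1\le i\le p$. Let $q$ be the least integer above $3a_p$ that is coprime to $10$, so $q>27p^9$. A sum of three of the $a_i$, taken modulo $q$, determines the first three power sums of the indices. It therefore determines their multiset.

Join two elements of $\mathbf Z_q$ when their difference is $a_i-a_j$ for adjacent vertices $i,j$ of $\Gamma$. Let $G$ be the adjacency matrix of this circulant graph. A clique of $\Gamma$ gives a clique of $G$ through $i\mapsto a_i$.

Conversely, translate an $\ell$-clique of $G$ so that it contains $0$. Its other elements have the form $a_i-a_j$, where $ij$ is an edge. For two distinct such elements,

$$(a_i-a_j)-(a_{i'}-a_{j'})=a_r-a_t$$

with $rt$ an edge, so $\{i,j',t\}=\{j,i',r\}$ as multisets. If $i\ne i'$ and $j\ne j'$, then neither $i$ nor $j'$ occurs in $\{j,i'\}$, which is impossible. Hence the pairs $(i,j)$ and $(i',j')$ agree in one coordinate, and their other coordinates are the adjacent vertices $r,t$. Distinct pairs that pairwise agree in a coordinate all agree in the same coordinate. The common index and the $\ell-1$ others form a clique of $\Gamma$.

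Now substitute $v=(s+\varphi\mathbf 1)/(1+\varphi)$, whose entries lie in $\{0,\ 0.854\ldots,\ 1\}$. With $\nu=2\ell+2$, define

$$P=\mu(v^Tv-\mathbf 1^Tv)-\nu(\mathbf 1^Tv-\ell)^2+v^TGv-\ell(\ell-1)+1 .$$

The quadratic part has the circulant matrix $J_0=\mu I-\nu\mathbf 1\mathbf 1^T+G$. Let $a=\varphi/(1+\varphi)=0.618\ldots$, let $\deg G<q$ be the row sum of $G$, and choose

$$\mu=\frac{2a(\nu q-\deg G)-2\nu\ell}{2a-1}\ \ge\ q .$$

For this $\mu$, the linear terms of $P$ and of $(v-a\mathbf 1)^TJ_0(v-a\mathbf 1)$ agree. Since $v-a\mathbf 1=s/(1+\varphi)$, we get $P=s^TJs+\kappa$ with $J=J_0/(1+\varphi)^2$ and a constant $\kappa$.

Suppose some entry of $v$ is neither $0$ nor $1$. The first term of $P$ is then at most $-\mu/10$. Also

$$v^TGv\le(\mathbf 1^Tv)^2\le2(\mathbf 1^Tv-\ell)^2+2\ell^2 .$$

Thus $P\le-\mu/10+2\ell^2+1\le-1$.

Otherwise $v$ indicates a set of $\ell+k$ vertices, for some integer $k$, and

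$$v^TGv-\ell(\ell-1)\le k^2+(2\ell-1)k\le2\ell k^2 .$$

This gives $P\le1-2k^2$. When $k=0$, we have $P=1$ if the set is a clique and $P\le-1$ if it is not. □

### 3.2. Vectors with Entries on the Two Axes

We next explain the choice of $\Sigma$. Let $\zeta=e^{2\pi i/5}$, and let $V$ be the space of vectors

$$z_r=c_0+c_1\zeta^r+c_2\zeta^{2r},\qquad r\in\mathbf Z_5,$$

with complex coefficients. Let $(Sz)_r=z_{r+1}$.

LEMMA 3.2. *For each $s\in\Sigma$ there is a vector $y^s\in V\cap X^5$ with $c_1=1$ and $c_2=s$, such that $V\cap X^5$ consists exactly of the vectors*

$$t\mathbf 1\quad\text{and}\quad tS^ly^s,\qquad t\in X,\ l\in\mathbf Z_5,\ s\in\Sigma .$$

*Proof.* The space $V$ is freely parametrized by $f=\operatorname{Im}z\in\mathbf R^5$ and $\operatorname{Re}c_0$. Fourier inversion gives

$$c_k=\frac{2i}5\sum_jf_j\zeta^{-kj}\quad(k=1,2),\qquad \operatorname{Re}z_r=\operatorname{Re}c_0-\sum_jf_j\,\psi(r-j),$$

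where $\psi(r)=\frac25\left(\sin\frac{2\pi r}5+\sin\frac{4\pi r}5\right)$. The function $\psi$ is odd, and on $\mathbf Z_5$ it vanishes only at $0$.

The set $V\cap X^5$ is invariant under $S$ and under multiplication by $i$. We may therefore assume that at least three entries of $z$ are real, and that the support of $f$ is empty, $\{0\}$, or $\{a,-a\}$ with $a\in\{1,2\}$. The remaining condition is that $\operatorname{Re}z$ vanish on this support.

If the support is empty, $z$ is constant. If it is $\{0\}$, the condition is $\operatorname{Re}c_0=0$. Then $z$ is an imaginary multiple of the vector $y^1$ with coefficients $(\frac12,1,1)$.

If the support is $\{a,-a\}$, the condition is

$$\operatorname{Re}c_0=f_{-a}\psi(2a)=-f_a\psi(2a).$$

Its solutions form a real line on which $f_{-a}=-f_a$. On this line $c_k=\frac45f_a\sin(2\pi ka/5)$ is real for $k=1,2$, and $c_2/c_1=2\cos(2\pi a/5)$. □

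Put $m=5q$ and identify $\mathbf Z_m$ with $\mathbf Z_5\times\mathbf Z_q$. A vector $z\in\mathbf C^m$ then consists of $q$ cells of length five. Let $W$ be the space of vectors whose cells all lie in $V$ and *share the same coefficient $c_1$*. For $z\in W$, we regard $c_0$ and $c_2$ as vectors in $\mathbf C^q$.

The space $W$ is spanned by $2q+1$ of the Fourier vectors $(e^{i\theta k})_{k\in\mathbf Z_m}$. Let $\Theta\subset[0,2\pi)$ be the set of their angles.

LEMMA 3.3. *One can construct a Hermitian operator $H$ on $W$, diagonal in the Fourier basis with $\|H\|\le\frac12$, and a polynomially small $g\le\frac12$ with $1/g$ an integer, with the following property. The maximum over unit vectors $z\in W$ of*

$$F(z)=z^*Hz-\|z\|^2+\sum_{k\in\mathbf Z_m}|\operatorname{Re}(z_k^2)| \tag{3.1}$$

*is at least $g$ for a yes-instance and at most $-g$ for a no-instance.*

*Proof.* By (2.3), $F(z)=z^*Hz-2\operatorname{dist}(z,X^m)^2$. Let $C_0=\max_s|c_0(y^s)|^2$ and define

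$$Q(z)=c_2^*Jc_2+\kappa|c_1|^2-\frac{\|c_0\|^2}{2C_0q}.$$

This form is diagonal in the Fourier basis because $J$ is circulant. Its norm has a polynomial bound $Q_0\ge1$.

First let $z\in W\cap X^m$. If $c_1=0$, then $c_2=0$ by Lemma 3.2. If $c_1\ne0$, the representation $c_1=t\zeta^l$ with $t\in X$ is unique, so all cells have the same $t$ and $l$. Hence $c_2=\zeta^lc_1s$ for some $s\in\Sigma^q$, and every $s$ occurs. In this case

$$c_2^*Jc_2+\kappa|c_1|^2=|c_1|^2(s^TJs+\kappa),\qquad \|c_0\|^2\le C_0q|c_1|^2 .$$

In both cases $\|z\|^2\le5(\|c_0\|^2+4q|c_1|^2)$. Lemma 3.1 now yields $\sigma=1/(Cq)$ with two properties. For a yes-instance, $Q\ge\sigma$ at some unit vector of $W\cap X^m$. For a no-instance, $Q(z)\le-\sigma\|z\|^2$ throughout $W\cap X^m$.

Next we show that, for all $z\in W$,

$$\operatorname{dist}(z,W\cap X^m)\le C\sqrt q\,r,\qquad\text{where } r=\operatorname{dist}(z,X^m). \tag{3.2}$$

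The set $X^5$ is a union of 32 real subspaces $Y$. For each of them, $\operatorname{dist}(\cdot,V\cap Y)\le C\operatorname{dist}(\cdot,Y)$ on $V$, since these are seminorms with the same kernel. We can thus move each cell by $O(r)$ into $V\cap X^5$. The new values of $c_1$ lie within $O(r)$ of the old common value, and on the ten lines that make up $\bigcup_l\zeta^lX$. It remains to make them equal.

Suppose the old value satisfies $|c_1|>C'r$, with $C'$ a sufficiently large constant. Then the new values are nonzero and lie on one line. Rescaling each cell by a real factor makes them all equal to that of the first cell, and moves each cell by $O(r)$. If instead $|c_1|\le C'r$, every nonconstant new cell has norm $O(r)$ by Lemma 3.2, and we replace it by zero. This proves (3.2).

Consequently there is a polynomially small $r_0\le\frac12$ such that, for a no-instance, $Q(z)\le-\sigma/2$ for all unit $z\in W$ within $r_0$ of $X^m$. Define $H$ by

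$$z^*Hz=(r_0^2/Q_0)\,Q(z).$$

At unit vectors farther than $r_0$ from $X^m$ we have $F\le-r_0^2$. Any $g\le\min\{r_0^2,\ r_0^2\sigma/(2Q_0)\}$ therefore gives both assertions. □

### 3.3. A Bank of Oscillators

We now realize $F$ as a growth rate. Consider the frequencies

$$\omega\in\Theta+\frac\pi2+2\pi\mathbf Z,\qquad |\omega|\le\frac{12\pi}g . \tag{3.3}$$

The state $x$ has one complex coordinate $x_\omega$ for each of them. We regard it as a real vector, of polynomially bounded dimension $d$, with inner product $\operatorname{Re}(x^*y)$. Let $H_\omega$ be the eigenvalue of $H$ at the angle of $\Theta$ that gives rise to $\omega$. Set

$$K=\operatorname{diag}(i\omega),\qquad D=\operatorname{diag}(H_\omega-1),\qquad e_1=\frac{1+i}{\sqrt d}\mathbf 1,\qquad e_2=\frac{1-i}{\sqrt d}\mathbf 1 .$$

The vectors $e_1,e_2$ are orthonormal, and we complete them to a real orthonormal basis. In this basis $K$ is skew-symmetric, $D$ is symmetric and commutes with $K$, and $-\frac32I\preceq D\preceq-\frac12I$.

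Since $m$ is odd, $e^{Km}$ is multiplication by $\pm i$. In particular $e^{KN}=I$ for $N=4m$. For a measurable gain $\delta(t)\in[-1,1]$, define

$$M(\delta)=D+\frac dN\int_0^N\delta(t)\,e^{-Kt}e_1e_2^Te^{Kt}\,dt .$$

LEMMA 3.4. *(a) For a no-instance, $x^TM(\delta)x\le-g\|x\|^2$ for all $\delta$ and $x$. The same holds for every instance if $\delta$ is constant.*

*(b) For a yes-instance, there is an $N$-periodic gain $\delta_*$, equal to $1$ or $-1$ on each interval $[k,k+1)$, such that $M(\delta_*)$ is symmetric and has an eigenvalue at least $g/2$.*

*Proof.* Put $u(t)=\sum_\omega x_\omega e^{i\omega t}$. Then $u(t+m)=\pm i\,u(t)$ and

$$x^TM(\delta)x=x^TDx+\frac1N\int_0^N\delta(t)\operatorname{Re}(u(t)^2)\,dt. \tag{3.4}$$

For $0\le t<1$, define $z(t)$ by $z_k(t)=i^{-k}u(t+k)$. By (3.3), $z(t)\in W$. Parseval's identity gives

$$\|x\|^2=\frac1m\int_0^1\|z(t)\|^2dt,\qquad x^TDx=\frac1m\int_0^1z(t)^*(H-I)z(t)\,dt .$$

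Hence (3.4) is at most $\frac1m\int_0^1F(z(t))\,dt$, which proves the first part of (a). If $\delta$ is constant, the integral in (3.4) vanishes because $u(t+m)^2=-u(t)^2$. The second part follows from $D\preceq-\frac12I$.

For (b), take a unit vector $\hat z\in W$ with $F(\hat z)\ge g$. On $[k,k+1)$ set

$$\delta_*(t)=(-1)^k\operatorname{sign}\operatorname{Re}(\hat z_k^2),$$

with $\operatorname{sign}0=1$. As $m$ is odd, $\delta_*(t+m)=-\delta_*(t)$. Multiplication by $i$ sends $e_2$ to $e_1$ and $e_1$ to $-e_2$, so

$$e^{-Km}e_1e_2^Te^{Km}=-e_2e_1^T .$$

The integrand of $M(\delta_*)$ at $t+m$ is therefore the transpose of the integrand at $t$. Thus $M(\delta_*)$ is symmetric.

Drop for a moment the bound on $|\omega|$ in (3.3). The map $x\mapsto z(\cdot)/\sqrt m$ is then an isometry of $\ell^2$ onto $L^2([0,1];W)$, and (3.4) defines a quadratic form of norm at most $3$. Take the unit vector $x$ for which

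$$z(t)=\sqrt{2m}\,\sin(\pi t)\,\hat z .$$

With $\delta=\delta_*$, the form has the value $F(\hat z)\ge g$ at $x$. The corresponding $u$ is continuous and piecewise smooth, and Parseval's identity for $u'$ gives $\sum\omega^2|x_\omega|^2=\pi^2$. Deleting the frequencies with $|\omega|>12\pi/g$ changes $x$ by at most $g/12$, and so changes the form by at most $g/2$. The truncated vector has norm at most one, which proves (b). □

The symmetry in (b) is what turns a momentary gain of energy into sustained growth. To exploit it, put

$$\tau=\frac g{32Nd(d+3)^2}$$

and consider, with measurable coefficients,

$$\dot x=\big(K+\tau D+\tau d\,\delta(t)\,e_1e_2^T+E(t)\big)x,\qquad|\delta(t)|\le1,\quad\|E(t)\|\le\tau^2. \tag{3.5}$$

The term $E$ will absorb rounding, discretization, and perturbations of the other entries.

LEMMA 3.5. *(a) For a no-instance, or if $\delta$ is constant, the solutions of (3.5) satisfy $\|x(t)\|\le2e^{-\tau gt/4}\|x(0)\|$.*

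*(b) For a yes-instance, with $\delta=\delta_*$ and $E$ of period $N$, the transition matrix over one period has spectral radius at least $1+\tau Ng/4$.*

*Proof.* The vector $e^{-Kt}x(t)$ obeys a linear equation whose matrix has norm at most $\tau(d+3)$, and $\tau N(d+3)\le\frac12$. Expand its transition matrix in iterated integrals. Since $e^{KN}=I$, the transition matrix of (3.5) over $[0,N]$ is

$$I+\tau NM(\delta)+Z,\qquad\|Z\|\le N\tau^2+\big(\tau N(d+3)\big)^2\le\frac{\tau Ng}{16d}.$$

The same holds on later periods, with $\delta$ shifted.

In case (a), Lemma 3.4 gives

$$\|I+\tau NM(\delta)\|^2\le1-2\tau Ng+\big(\tau N(d+3)\big)^2\le1-\tau Ng .$$

Each period thus multiplies the norm by at most $1-\tau Ng/4$. Within a period the norm grows by at most $e^{1/2}$, and (a) follows.

In case (b), $I+\tau NM(\delta_*)$ is symmetric. By the Bauer–Fike theorem and continuity, every connected component of the union of the discs of radius $\|Z\|$ about its eigenvalues contains an eigenvalue of the perturbed matrix. One such eigenvalue lies within $2d\|Z\|\le\tau Ng/8$ of a real number that is at least $1+\tau Ng/2$. □

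We now pass to rational data and discrete time. Choose a rational matrix $B$, with a polynomially bounded common denominator, such that $\|B-K-\tau D\|\le\tau^2/4$. Put

$$h=\frac{\tau^2g^2}{6400},\qquad A_0=I+hB,\qquad\eta_0=h\tau d,\qquad\alpha=\frac{h\tau^2}2 . \tag{3.6}$$

The numbers $h,\eta_0,\alpha$ are polynomially small and less than one, and $1/h$ is an integer.

LEMMA 3.6. *We have $\|A_0\|\le1$ and $\|A_0-I\|\le\frac12$. Moreover, let*

$$\Phi_j=(A_0+t_je_1e_2^T+E_j)\cdots(A_0+t_1e_1e_2^T+E_1),\qquad|t_k|\le\eta_0,\quad\|E_k\|\le\alpha .$$

*(a) For a no-instance, or if $t_k$ is constant, $\|\Phi_j\|\le2e^{-\alpha j}$ for all $j\ge0$.*

*(b) For a yes-instance, there is a periodic sequence $t_k=\pm\eta_0$ such that, with $E_k=0$, we have $\|\Phi_je_1\|\ge\alpha e^{\alpha j}$ for all $j\ge0$.*

*Proof.* Each factor has the form $I+hY$ with $\|Y\|\le40/g$, so that $h\|Y\|^2\le\tau^2/4$ and $h\|Y\|\le\frac12$. The symmetric part of $B$ is at most $(-\tau/2+\tau^2/4)I$. These facts give the two bounds on $A_0$.

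The logarithmic series shows that $I+hY=e^{h(Y+Y')}$ for a real $Y'$ with $\|Y'\|\le h\|Y\|^2$. Hence $\Phi_j$ is the transition matrix over $[0,jh]$ of a system (3.5): rounding, $E_k/h$, and $Y'$ contribute at most $\tau^2/4$, $\tau^2/2$, and $\tau^2/4$ to $E(t)$. Part (a) follows from Lemma 3.5.

For (b), let $t_k=\eta_0\delta_*((k-1)h)$ and $A_k=A_0+t_ke_1e_2^T$ for $k\ge1$. This sequence has period $P=N/h$, and the associated $E(t)$ has period $N$. By Lemma 3.5, $A_P\cdots A_1$ has an eigenvalue $\lambda$ with

$$1+\tau Ng/4\le|\lambda|\le(1+\eta_0)^P\le2 .$$

Let the row vector $w_P$ be a corresponding unit left eigenvector, possibly complex. Define $w_k$ for all $k\ge0$ by $w_{k-1}=w_kA_k$. Then $w_k=\lambda w_{k+P}$, and $\|w_k\|\le4|\lambda|^{-k/P}$.

Since $\|A_0\|\le1$, we have $\|w_{k-1}\|\le\|w_k\|+\eta_0|w_ke_1|$. Summing over one period gives an index $k_0$ with

$$|w_{k_0}e_1|\ge\frac{|\lambda|-1}{P\eta_0}\ge\frac g{4d}.$$

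From $w_{k_0}e_1=w_{k_0+j}A_{k_0+j}\cdots A_{k_0+1}e_1$ we obtain

$$\|A_{k_0+j}\cdots A_{k_0+1}e_1\|\ge\frac g{16d}\,|\lambda|^{j/P}\ge\frac g{16d}\,e^{\tau ghj/8}\ge\alpha e^{\alpha j}.$$

The sequence shifted by $k_0$ has the required property. □

### 3.4. Statement of the Result for the Min-Max Problem

THEOREM 3.7. *Fix $0<\beta<1$ and any uncertainty model (2.1). Each of the following tasks for Problem 1 is NP-hard:*

1. *approximating $\rho(x)$, for a given $x$, within a factor $2^{L^\beta}$;*
2. *approximating $\min_x\rho(x)$ within that factor;*
3. *finding $\hat x$ with $\rho(\hat x)\le2^{L^\beta}\min_x\rho(x)$.*

*Proof.* We may assume that $\beta$ is rational. Put $\varepsilon=2^{-\lceil3L^\beta\rceil}$ and $n=d+L+1$. Because $0<\beta<1$, we can choose a polynomially bounded $L>d$ such that

$$3(1+3\sqrt n\,\varepsilon)^L\le4,\qquad 9L\,2^{2L^\beta}<\frac1{2\varepsilon},\qquad\eta_0\alpha\,4^{-d}e^{\alpha(L-d-1)}\ge\varepsilon^{-6}. \tag{3.7}$$

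Attach a delay line to the oscillators. On states $(z,\xi_0,\dots,\xi_L)$ with $z\in\mathbf R^d$, let $\tilde A$ be the map

$$z\leftarrow A_0z+\varepsilon^2\xi_0e_2,\qquad\xi_0\leftarrow0,\qquad\xi_k\leftarrow\xi_{k-1}\quad(1\le k\le L).$$

The instance of Problem 1 is

$$A=T\tilde AT^{-1},\qquad T=\operatorname{diag}(\varepsilon^2,\varepsilon^{-2},1,\dots,1,\varepsilon^{-1}),\qquad\eta=\eta_0\varepsilon^4,\qquad b=\varepsilon^{-1}e_n .$$

Passing from $\delta A$ to $T^{-1}\delta A\,T$ multiplies the entry $(1,2)$ by $\varepsilon^{-4}$ and every other entry by at most $\varepsilon^{-3}$. So $\|\delta A\|\le\eta$ implies

$$T^{-1}\delta A\,T=te_1e_2^T+E,\qquad|t|\le\eta_0,\quad\|E\|\le\sqrt n\,\varepsilon. \tag{3.8}$$

Single-entry perturbations give every $|t|\le\eta_0$, with $E=0$.

*First case: a no-instance.* Any product of matrices $\tilde A+t_ke_1e_2^T$ has norm at most $3$. Indeed, its diagonal blocks have norms at most $2$ and $1$ by Lemma 3.6, and the coupling acts only in the first step. Expanding in the terms $E$ of (3.8) and using (3.7), we find that products of at most $L$ matrices $\tilde A+T^{-1}\delta A_kT$ have norm at most $4$.

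Let $x^\circ$ have $\xi_0=1$ and all other coordinates zero, so that $Tx^\circ=x^\circ$. Its nominal trajectory $\bar x_k=\tilde A^kx^\circ$ satisfies

$$\|T\bar x_k\|\le2\quad(k<L),\qquad\|T\bar x_L-b\|\le1 .$$

The deviation of a perturbed trajectory from $\bar x_k$ obeys the perturbed recursion, with forcing terms $T^{-1}\delta A_kT\bar x_{k-1}$ of norm at most $2\varepsilon^2$. At time $L$ the deviation is at most $8L\varepsilon^2$, or $8L$ after multiplication by $T$. Therefore

$$\rho(x^\circ)\le9L. \tag{3.9}$$

*Second case: a yes-instance.* We claim that

$$\|A^Lx-b\|\le\frac1{2\varepsilon}\quad\Longrightarrow\quad\rho(x)\ge\varepsilon^{-2}. \tag{3.10}$$

The last coordinate of the hypothesis shows that the initial value $\xi$ of $\xi_0$ is at least $\frac12$. Along the nominal trajectory of $T^{-1}x$,

$$z(k)=A_0^k\big(z(0)+\varepsilon^2\xi A_0^{-1}e_2\big),\qquad k\ge1 .$$

Write $\det(sI-A_0)=\sum_k\chi_ks^k$. By the Cayley–Hamilton theorem,

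$$\sum_{k=0}^d\chi_kz_2(k)=-\varepsilon^2\xi\,\chi_0\,(A_0^{-1})_{22}.$$

Up to sign, $\chi_0(A_0^{-1})_{22}$ is a principal minor of $A_0$ of order $d-1$. Its modulus is at least $2^{1-d}$, because $\|A_0-I\|\le\frac12$. Also $\sum|\chi_k|\le2^d$, because $\|A_0\|\le1$. Hence $|z_2(k)|\ge4^{-d}\varepsilon^2$ for some $k\le d$.

Leave the first $k$ factors unperturbed, use $t=\pm\eta_0$ in the next, and then follow the sequence of Lemma 3.6(b). The two final values of $z$ differ by $2\eta_0z_2(k)\Phi_{L-k-1}e_1$. The smallest diagonal entry of $T$ is $\varepsilon^2$, so one of the two residuals is at least

$$\eta_0\,4^{-d}\varepsilon^4\alpha\,e^{\alpha(L-d-1)}\ge\varepsilon^{-2}.$$

This proves (3.10). Since $\rho(x)\ge\|A^Lx-b\|$, it follows that $\rho(x)\ge1/(2\varepsilon)$ for every $x$.

Comparing this with (3.9), and using (3.7), proves the first two assertions. For the third, let $\hat x$ be an approximate minimizer. For a no-instance,

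$$\|A^L\hat x-b\|\le9L\,2^{L^\beta}<\frac1{2\varepsilon}.$$

For a yes-instance, $\rho(\hat x)\le2^{L^\beta}\rho(0)<\varepsilon^{-2}$, so $\|A^L\hat x-b\|>1/(2\varepsilon)$ by (3.10). The nominal residual of $\hat x$ thus decides the instance. □

## 4. Stability under Unrestricted and Restricted Perturbations

The instances of Theorem 3.7 contain numbers with about $L^\beta$ digits. For Problem 2, small numbers suffice.

THEOREM 4.1. *In discrete time, and also in continuous time, one can compute from $(\Gamma,\ell)$ in polynomial time a rational matrix $A$ and rational numbers $\eta,\epsilon>0$, with polynomially bounded numerators and denominators, that have the following properties.*

1. *Every constant real perturbation with $\|\delta A\|\le(1+\epsilon)\eta$ leaves the system exponentially stable.*
2. *For a no-instance, the system is uniformly exponentially stable under all real time-varying perturbations of norm at most $(1+\epsilon)\eta$.*
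3. *For a yes-instance, a periodic perturbation with the two values $\pm\eta e_1e_2^T$ produces an exponentially growing solution.*

*Hence Problem 2 is strongly coNP-hard for every uncertainty model (2.1).*

*Proof.* Put $\varepsilon=\alpha/(4d)$ and $T=\operatorname{diag}(\varepsilon,\varepsilon^{-1},1,\dots,1)$. In discrete time take

$$A=TA_0T^{-1},\qquad\eta=\eta_0\varepsilon^2,\qquad\epsilon=\alpha/2 .$$

Conjugation multiplies the entry $(1,2)$ of a perturbation by $\varepsilon^{-2}$ and the others by at most $\varepsilon^{-1}$. If $\|\delta A\|\le(1+\alpha/2)\eta$, then $T^{-1}\delta A\,T=te_1e_2^T+E$ with $|t|\le\eta_0$ and

$$\|E\|\le\eta_0\alpha/2+2\sqrt d\,\eta_0\varepsilon\le\alpha .$$

Lemma 3.6(a) gives the first two properties, and Lemma 3.6(b) gives the third.

In continuous time take $A=TBT^{-1}$ and $\eta=\tau d\,\varepsilon^2$. Since $\tau d\le1$, the same estimate puts the system in the form (3.5), with $\|E(t)\|\le\alpha+\tau^2/4\le\tau^2$. For single-entry perturbations of size at most $\eta$, the term $E$ is the constant rounding error. Lemma 3.5 gives all three properties. □

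COROLLARY 4.2. *Unless P = NP, none of the following exists, in either discrete or continuous time:*

1. *an algorithm that computes the unstructured real time-varying stability radius to relative accuracy $\epsilon$, in time polynomial in the input size and $1/\epsilon$;*
2. *a polynomial-time test of stability under arbitrary switching between two stable matrices that differ in one entry;*
3. *a polynomial-time test of absolute stability for a single-input, single-output linear system in feedback with an arbitrary time-varying nonlinearity satisfying $|\phi(t,y)|\le\eta|y|$.*

*Proof.* The radius is the infimum of the bounds for which Problem 2 has a negative answer. It is at most $\eta$ for a yes-instance and at least $(1+\alpha/2)\eta$ for a no-instance. This gives the first statement. For the second, use the pair $A\pm\eta e_1e_2^T$.

For the third, use the right-hand side $Ax+e_1\phi(t,e_2^Tx)$. Each of its trajectories is a trajectory of the single-entry model, with gain $\phi(t,y)/y$ where $y=e_2^Tx\ne0$ and zero elsewhere. Conversely, each time-varying linear gain bounded by $\eta$ is an admissible $\phi$. □

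## 5. A Regularized Approximation

We return to Problem 1, in the unstructured model. Approximation schemes for the growth of products from a finite set of matrices are known [1]. For a ball we use a different device: a perturbation of rank one can join any two products without loss.

Let $\gamma_j$ be the largest norm of a product of $j$ admissible factors, with $\gamma_0=1$. Given products $\Phi$ and $\Psi$, some $\Delta$ of rank one and norm $\eta$ satisfies $\|\Phi\Delta\Psi\|=\eta\|\Phi\|\|\Psi\|$. Moreover, $\Phi\Delta\Psi$ is half the difference of the two products $\Phi(A\pm\Delta)\Psi$. Hence

$$\eta\gamma_i\gamma_j\le\gamma_{i+j+1}. \tag{5.1}$$

We also use the identity

$$(A+\delta A_j)\cdots(A+\delta A_1)=A^j+\sum_{k=1}^j(A+\delta A_j)\cdots(A+\delta A_{k+1})\,\delta A_kA^{k-1}. \tag{5.2}$$

LEMMA 5.1. *For each fixed integer $t\ge1$, one can compute in polynomial time positive rationals $\tilde\gamma_0,\dots,\tilde\gamma_L$ such that*

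$$\tilde\gamma_j\le\gamma_j\le2(2t+2)^{\lceil j/t\rceil}\,\tilde\gamma_j .$$

*Proof.* Let $m_i$ be the largest norm of a product of $i$ factors of which only the first $s=\min(i,t)$ to act are perturbed. For $r\ge0$, we have $m_i\ge r$ exactly when the system

$$\|x_0\|^2\le1,\qquad\|x_k-Ax_{k-1}\|^2\le\eta^2\|x_{k-1}\|^2\quad(1\le k\le s),\qquad\|A^{i-s}x_s\|^2\ge r^2$$

is solvable. By Grigoriev and Pasechnik [7], real solvability of a fixed number of rational quadratic equations, in any number of variables, can be decided in polynomial time. Squared slack variables extend this to our inequalities.

Furthermore,

$$\eta^s\|A^{i-s}\|\le m_i\le(\|A\|+\eta)^s\|A^{i-s}\|,$$

where the lower bound follows from a signed average over the perturbations $\pm\eta I$. Bisection therefore gives rationals $\tilde m_i\in[m_i/2,m_i]$ in polynomial time. By dynamic programming, compute

$$\tilde\gamma_j=\max\{\eta^r\tilde m_{i_0}\cdots\tilde m_{i_r}:\ r,i_0,\dots,i_r\ge0,\ \ i_0+\dots+i_r+r=j\}.$$

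This number is positive because $m_0=1$, and it is at most $\gamma_j$ by (5.1).

For the other bound, split a product of length $j$ into $\lceil j/t\rceil$ groups of at most $t$ factors, and apply (5.2) to each group. This produces at most $(t+1)^{\lceil j/t\rceil}$ terms. Each term contains $r\le\lceil j/t\rceil$ bare factors $\delta A_k$, which divide it into $r+1$ segments. In each segment only the first $t$ factors can be perturbed. The norm of the term is thus at most $2^{r+1}\tilde\gamma_j$. □

THEOREM 5.2. *Consider Problem 1 in the unstructured model, and fix $\epsilon>0$. For a suitable $t$ depending only on $\epsilon$, the minimizer $\hat x$ of the regularized cost*

$$\mathcal L(x)=\|A^Lx-b\|^2+\eta^2\sum_{k=1}^L\tilde\gamma_{L-k}^2\|A^{k-1}x\|^2$$

*is computable in polynomial time and satisfies*

$$\rho(\hat x)\le C_\epsilon(1+\epsilon)^L\min_x\rho(x),$$

*where $C_\epsilon$ depends only on $\epsilon$.*

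*Proof.* The cost is a strictly convex rational quadratic, so $\hat x$ solves a nonsingular linear system. By (5.2),

$$\rho(x)\le\|A^Lx-b\|+\eta\sum_{k=1}^L\gamma_{L-k}\|A^{k-1}x\| .$$

Each of these $L+1$ terms is at most $\rho(x)$. For the first this is clear. For the term with index $k$, leave the first $k-1$ factors unperturbed and compare $\delta A_k=\pm\Delta$, as in the proof of (5.1).

With $\Lambda=2(2t+2)^{\lceil L/t\rceil}$, it follows that for every $x$,

$$\rho(\hat x)\le\Lambda\sqrt{(L+1)\mathcal L(\hat x)}\le\Lambda\sqrt{(L+1)\mathcal L(x)}\le\Lambda(L+1)\,\rho(x).$$

It remains to choose $t$ with $(2t+2)^{1/t}<1+\epsilon$. □

## 6. Conclusion

The tractability of min-max estimation with one uncertain matrix does not survive repeated application of that matrix under changing real perturbations. In the unstructured model, regularized least-squares still gives an estimate within $C_\epsilon(1+\epsilon)^L$ of the best, but no polynomial-time method reaches $2^{L^\beta}$ with $\beta<1$ unless P = NP. The obstruction is present with one uncertain entry, and it makes time-varying absolute stability hard as well.

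Our arguments leave the following questions open.

1. The gap in Theorem 4.1 is polynomially small. Can the real time-varying stability radius be approximated within a constant factor in polynomial time?
2. Is Problem 2 decidable in the single-entry model?
3. Does the hardness of absolute stability persist, in continuous time, for nonlinearities that do not depend on time?
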